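\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\emax}{\operatorname{eig}_{\max}}
\newcommand{\emin}{\operatorname{eig}_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dropping Symmetry with Any Positive Penalty\\ in Symmetric Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric nonnegative matrix factorization (NMF) is often computed by fitting $X\approx UV^\T$ with a penalty $\frac\lambda2\|U-V\|_F^2$. Zhu, Li, Liu and Li proved that the two factors agree in the limit when $\lambda$ is large, and conjectured from synthetic experiments that every $\lambda>0$ suffices. We remove the lower bound on $\lambda$ for their synthetic model at any fixed rank, also under Gaussian noise of spectral norm comparable to the signal. With high probability, simultaneously for all $\lambda>0$, any convergent descent method whose starting point has a small constant relative excess error ends at a global minimizer of symmetric NMF. A spectral initialization provides such a point. For arbitrary $X$, under a rank condition, we show that SymANLS and SymHALS succeed on one fixed neighborhood of the solution set for every penalty above the least one at which the two problems have equal optimal values. That least penalty is zero when $X$ factors exactly. Finally, the conjecture holds from every starting point for ideal clustering matrices, and fails on an open set of positive definite inputs and starting points.
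\end{abstract}

\section{Introduction}

Given a symmetric matrix $X\in\R^{n\times n}$ and a rank $r$, symmetric NMF is the problem
\begin{equation}\label{eq:sym}
h^\star=\min_{U\in\R^{n\times r},\,U\ge0}h(U),\qquad h(U)=\tfrac12\|X-UU^\T\|_F^2 .
\end{equation}
The fast alternating solvers for ordinary NMF need two separate factors. To use them, one replaces \eqref{eq:sym} by \cite{kuang,zhu}
\begin{equation}\label{eq:split}
\min_{U\ge0,\,V\ge0}f_\lambda(U,V)=\tfrac12\|X-UV^\T\|_F^2+\tfrac\lambda2\|U-V\|_F^2 .
\end{equation}
The main theorem of Zhu, Li, Liu and Li \cite[Theorem 2]{zhu} justifies this step. If a descent method starts at $U_0=V_0$, converges to a critical point of \eqref{eq:split}, and uses
\begin{equation}\label{eq:old}
\lambda>\tfrac12\big(\|X\|_2+\|X-U_0U_0^\T\|_F-\emin(X)\big),
\end{equation}
then its limit has $U=V$ and is critical for \eqref{eq:sym}. The best general replacement for \eqref{eq:old} that we know in the literature is \cite{hu}
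\begin{equation}\label{eq:hu}
\lambda>\tfrac12\|X-U_0U_0^\T\|_F .
\end{equation}
For exact data, the set of starting points covered by \eqref{eq:hu} shrinks to the solution set as $\lambda\to0$. For noisy data it becomes empty. Yet in \cite[Section 4.1]{zhu} the factors agree for small penalties too, when $X=AA^\T$ and $A$ has independent half-normal entries. The authors conjectured there that their algorithm SymHALS returns equal factors for every $\lambda>0$.

\paragraph{Main Contributions} We prove guarantees whose hypotheses do not deteriorate as $\lambda$ decreases.
\begin{itemize}
\item In the synthetic model of \cite{zhu}, with or without noise, the threshold \eqref{eq:old} can be replaced by \emph{zero} for all starting points of small constant relative excess error. The limit is then a \emph{global minimizer} of \eqref{eq:sym} (Theorem~\ref{thm:random} and Corollary~\ref{cor:random}). With noise of variance $\sigma^2$, both \eqref{eq:old} and \eqref{eq:hu} require $\lambda\ge(\frac12-o(1))\sigma n$, whatever the starting point.
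\item For general $X$, let $\lambda^\star$ be the least penalty at which \eqref{eq:sym} and \eqref{eq:split} have the same optimal value. Under a rank condition, a single neighborhood of the solution set serves SymANLS and SymHALS for all $\lambda>\lambda^\star$ (Theorem~\ref{thm:alg}). This proves the conjecture near the solution set for \emph{every} $X=AA^\T$ with $A\ge0$ of rank $r$.
\item We strengthen the pointwise test \cite[Theorem 1]{zhu} by a term that measures the sparsity of the factors (Theorem~\ref{thm:point}). For ideal clustering matrices, all critical points have equal factors, at every rank and every $\lambda>0$ (Theorem~\ref{thm:ideal}).
\item Without a hypothesis on the starting point, the conjecture is false, even for exactly factorizable $X$ (Proposition~\ref{prop:counter}).
\end{itemize}
We do not settle the synthetic model with uninformed random starting points, and we do not compute the sizes of our neighborhoods.

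\paragraph{Related Work} The formulation \eqref{eq:split} is used without an exactness guarantee in \cite{kuang}. The journal version \cite{li} of \cite{zhu} keeps the threshold \eqref{eq:old}. Yang et al.~\cite{yang} extend large-penalty exactness to weakly convex regularizers, and Liu et al.~\cite{liu} extend it to masked data.

The closest work is that of Hu \cite{hu}, together with the earlier results of Hu et al.\ reviewed there. It contains \eqref{eq:hu}, the test of Theorem~\ref{thm:point} without its sparsity term, and a refinement using the curvature of $\|UV^\T-VU^\T\|_F^2$. It obtains exactness for all $\lambda>0$ when $X$ is positive semidefinite and the factors are unconstrained or have orthogonal columns, and when $r=1$ and $X\ge0$. It also gives a counterexample with an indefinite $X$.

Several of our tools are borrowed. The trajectory length estimate is the usual \L{}ojasiewicz argument \cite{abs}. Rows dominated by one column are the classical source of identifiability in NMF \cite{donoho}. Rotating a spectral factor towards the nonnegative orthant is the idea of \cite{huang}. Theorem~\ref{thm:ideal} uses the logarithmic change of variables of geometric programming.

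\section{Transferring Symmetric NMF with a Small Penalty}\label{sec:transfer}

Write $u_i,v_i$ for the columns of $U,V$, and put $R=UV^\T-X$. A pair $(U,V)\ge0$ is \emph{critical} for \eqref{eq:split} when
\begin{equation}\label{eq:kkt}
G:=RV+\lambda(U-V)\ge0,\quad H:=R^\T U-\lambda(U-V)\ge0,\quad \ip GU=\ip HV=0 .
\end{equation}
Thus $(U,U)$ is critical exactly when $U$ is critical for \eqref{eq:sym}. The complementarity in \eqref{eq:kkt} holds entry by entry. Summing it over column $i$ of each factor and subtracting gives, for $\lambda>0$,
\begin{equation}\label{eq:bal}
\|u_i\|=\|v_i\|\qquad(1\le i\le r).
\end{equation}
We call a nonnegative pair satisfying \eqref{eq:bal} \emph{balanced}. This effect of the penalty does not weaken as $\lambda\to0$.

Our first result combines balance with zeros. Let $S\ge0$ have columns $s_i$, and let $Z_i$ be the set of coordinates where $s_i$ vanishes. Define $\alpha(S)$ as the largest $\alpha\in[0,1]$ such that $\|y_{Z_i}\|^2\ge\alpha\|y\|^2$ for all $i$ and all $y\in\operatorname{range}(S)$ orthogonal to $s_i$. For example, $\alpha(S)=1$ if the columns have disjoint supports.

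\begin{thm}\label{thm:point}
Let $\lambda>0$, let $(U,V)$ be critical for \eqref{eq:split}, and put $S=(U+V)/2$ and $R_s=(R+R^\T)/2$. If
\[
\emax(R_s)<2\lambda+\alpha(S)\,\emin(S^\T S),
\]
then $U=V$.
\end{thm}

\begin{proof}
Let $\Delta=U-V$. By \eqref{eq:kkt}, $\ip{G-H}{\Delta}=-\ip GV-\ip HU\le0$. Expanding as in \cite{zhu,hu}, with $R-R^\T=\Delta S^\T-S\Delta^\T$, gives
\begin{equation}\label{eq:basic}
2\lambda\|\Delta\|_F^2+\tfrac12\|\Delta S^\T-S\Delta^\T\|_F^2\le\ip{R_s}{\Delta\Delta^\T}\le\emax(R_s)\|\Delta\|_F^2 .
\end{equation}
Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(S)$. Keeping the two off-diagonal blocks with respect to $\Pi$ shows that the second term of \eqref{eq:basic} is at least
\[
\|(I-\Pi)\Delta S^\T\|_F^2\ge\emin(S^\T S)\|(I-\Pi)\Delta\|_F^2 .
\]
Column $i$ of $\Delta$, say $z$, vanishes on $Z_i$ and is orthogonal to $s_i$ by \eqref{eq:bal}. Hence $y=\Pi z$ is orthogonal to $s_i$, and $\|y\|^2=\ip yz\le\sqrt{1-\alpha(S)}\,\|y\|\|z\|$. It follows that $\|(I-\Pi)\Delta\|_F^2\ge\alpha(S)\|\Delta\|_F^2$. Now \eqref{eq:basic} forces $\Delta=0$.
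\end{proof}

Since $\emax(R_s)\le\|UV^\T\|_2-\emin(X)$, this contains \cite[Theorem 1]{zhu}. Unlike that theorem, it can apply for arbitrarily small $\lambda$ at a fixed nonzero residual.

We next identify the least penalty that one can hope to use. The identity
\begin{equation}\label{eq:coercive}
\|U\|_F^2+\|V\|_F^2=\|U-V\|_F^2+2\operatorname{trace}(UV^\T)
\end{equation}
shows that $f_\lambda$ is coercive for $\lambda>0$. Define
\[
\lambda^\star=\min\{\lambda\ge0:\ f_\lambda(U,V)\ge h^\star\text{ for all }U,V\ge0\}.
\]
The set is closed. It contains every $\lambda>\sqrt{h^\star/2}$, by Theorem~\ref{thm:point} applied to a minimizer of $f_\lambda$. So $\lambda^\star$ exists and never exceeds the right side of \eqref{eq:hu}. For $0<\lambda<\lambda^\star$, every global minimizer of \eqref{eq:split} has $U\ne V$.

\begin{thm}\label{thm:gap}
For every $X$ and $r$ there is $\gamma>0$ such that the following holds for all $\lambda>\lambda^\star$. If $(U,V)$ is critical for \eqref{eq:split} and
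\[
f_\lambda(U,V)\le h^\star+\gamma,\qquad \tfrac12\|U-V\|_F^2\le\gamma,
\]
then $U=V$ and $h(U)=h^\star$.
\end{thm}

\begin{proof}
For $W=(U,V)\ge0$ define the nonnegative polynomials
\begin{equation}\label{eq:pq}
p(W)=f_{\lambda^\star}(W)-h^\star,\qquad q(W)=\tfrac12\|U-V\|_F^2 .
\end{equation}
Then $f_\lambda-h^\star=p+(\lambda-\lambda^\star)q$. Let $\mathcal S$ consist of all $(W,t)$ such that $0<t<1$, $0<p(W)+q(W)\le1$, and $W$ is critical for $(1-t)p+tq$ on the nonnegative orthant. This set is semialgebraic, and it is bounded by \eqref{eq:coercive}.

If the theorem fails, the closure of $\mathcal S$ contains a point with $p=q=0$. By the curve selection lemma \cite[Theorem 2.5.5]{bcr}, a continuous semialgebraic curve $(W(s),t(s))$ starts at that point and lies in $\mathcal S$ for $s>0$. A semialgebraic function of one variable is $C^1$, monotone and of constant sign on some interval $(0,s_0)$. We may therefore assume that $W(s)$ is $C^1$ with constant support on $(0,s_0)$, and that $p$ and $q$ are monotone along it. Being nonnegative and initially zero, both are nondecreasing.

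The gradient of $(1-t)p+tq$ vanishes on the support of $W(s)$, and $W'(s)$ vanishes off it. Hence
\[
(1-t(s))\,\frac{d}{ds}p(W(s))+t(s)\,\frac{d}{ds}q(W(s))=0 .
\]
Both derivatives must be zero. So $p+q=0$ along the curve, contrary to the definition of $\mathcal S$.
\end{proof}

\section{Alternating Algorithms with a Small Penalty}\label{sec:alg}

Both algorithms of \cite{zhu} start at $W_0=(U_0,U_0)\ge0$ and minimize $f_\lambda$ exactly over one nonnegative block at a time. A sweep of \emph{SymANLS} uses the blocks $U,V$. A sweep of \emph{SymHALS} uses $u_1,v_1,\dots,u_r,v_r$, with the updates
\begin{equation}\label{eq:hals}
u_i\leftarrow\frac{\big((X_i+\lambda I)v_i\big)_+}{\|v_i\|^2+\lambda},\qquad
v_i\leftarrow\frac{\big((X_i^\T+\lambda I)u_i\big)_+}{\|u_i\|^2+\lambda},\qquad
X_i=X-\sum_{j\ne i}u_jv_j^\T .
\end{equation}
Here $M_+$ and $M_-$ denote entrywise positive and negative parts. Let $W_k$ be the point after $k$ sweeps. For every $\lambda>0$, the sequence $W_k$ converges to a critical point of \eqref{eq:split} \cite[Theorems 3 and 4]{zhu}.

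\begin{thm}[One neighborhood for all penalties]\label{thm:alg}
Fix $X$, $r$ and one of the two algorithms. If $\lambda^\star=0$, assume that every minimizer of \eqref{eq:sym} has no zero column (for SymHALS) or has rank $r$ (for SymANLS). Then there is $\varepsilon>0$ such that, for every $\lambda>\lambda^\star$ and every $U_0\ge0$ with $h(U_0)\le h^\star+\varepsilon$, the iterates converge to a pair $(U^\star,U^\star)$ with $h(U^\star)=h^\star$.
\end{thm}

The proof is in Section~\ref{sec:prfalg}.

\begin{cor}\label{cor:exact}
Suppose that $X=AA^\T$, or more generally that $AA^\T$ is a best approximation of $X$ in Frobenius norm among matrices of rank at most $r$, where $A\in\R^{n\times r}$ is nonnegative of rank $r$. Then Theorem~\ref{thm:alg} holds for both algorithms and all $\lambda>0$.
\end{cor}

\begin{proof}
No product $UV^\T$ fits $X$ better than $AA^\T$, so $\lambda^\star=0$. Also $X$ has rank at least $r$, so all of its best approximations have rank $r$.
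\end{proof}

\paragraph{Remark.} The content of Theorem~\ref{thm:alg} is that $\varepsilon$ is independent of $\lambda$. Descent alone gives only $q(W_k)\le\varepsilon/(\lambda-\lambda^\star)$, which is useless near $\lambda^\star$. In fact no argument based only on sublevel sets can work. Section~\ref{sec:counter} has an instance with $h^\star=0$ and critical points with $U\neq V$ whose values tend to zero with $\lambda$.

\section{Synthetic Data and Clustering}\label{sec:data}

\subsection{Synthetic data}

Fix $r\ge2$ and let
\begin{equation}\label{eq:model}
X=AA^\T+\sigma\Xi .
\end{equation}
The entries of $A\in\R^{n\times r}$ are absolute values of independent standard Gaussians. The symmetric matrix $\Xi$ is independent of $A$, and has independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. The model of \cite{zhu} is the case $\sigma=0$. For scale, $\|AA^\T\|_F^2$ is of order $n^2$, and signal and noise have comparable spectral norms when $\sigma$ is of order $\sqrt n$.

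\begin{thm}[Zero threshold]\label{thm:random}
There are $c_1,c_2>0$, depending only on $r$, with the following property. Let $\sigma=0$ or $n^{-1/3}\le\sigma\le c_2\sqrt n$. With probability tending to one as $n\to\infty$, simultaneously for all $\lambda>0$, every critical point of \eqref{eq:split} with
\[
f_\lambda(U,V)\le h^\star+c_1n^2
\]
satisfies $U=V$ and $h(U)=h^\star$. In particular, $\lambda^\star=0$.
\end{thm}

Every fixed $\sigma\ge0$ is covered. To obtain a starting point, compute a best positive semidefinite approximation $\widehat A\widehat A^\T$ of $X$, with $\widehat A\in\R^{n\times r}$, from the top eigenvectors. Choose $Q$ from a finite net of the orthogonal group $O(r)$ to minimize $\|(\widehat AQ)_-\|_F$. We call $U_0=(\widehat AQ)_+$ the \emph{spectral initialization}.

\begin{cor}\label{cor:random}
With probability tending to one, the following holds for all $\lambda>0$. Suppose that an algorithm starts at $U_0=V_0\ge0$ with $h(U_0)\le h^\star+c_1n^2$, never increases $f_\lambda$, and converges to a critical point. Then its limit is $(U^\star,U^\star)$ for a global minimizer $U^\star$ of \eqref{eq:sym}. For suitable $c_2$ and a net depending only on $r$, this applies to SymANLS and SymHALS with the spectral initialization.
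\end{cor}

Both statements are proved in Section~\ref{sec:prfrandom}.

\subsection{Ideal clustering matrices}

When the clusters do not overlap, the starting point needs no hypothesis, and $r$ need not equal the number of clusters.

\begin{thm}\label{thm:ideal}
Let $X=AA^\T$, where $A\ge0$ has any number of nonzero columns with disjoint supports. For every $r$ and every $\lambda>0$, all critical points of \eqref{eq:split} have $U=V$.
\end{thm}

\begin{proof}
Let $O$ be $A$ with its columns normalized. The projector $\Pi=OO^\T$ is entrywise nonnegative. Put $U_\perp=U-\Pi U$ and $V_\perp=V-\Pi V$. By \eqref{eq:kkt},
\[
0\ge\ip G{U_\perp}+\ip H{V_\perp}=\|U_\perp V^\T\|_F^2+\|V_\perp U^\T\|_F^2+\lambda\|U_\perp-V_\perp\|_F^2 .
\]
So $U_\perp=V_\perp$ and $U_\perp V_\perp^\T=0$, whence both vanish. The pair $(O^\T U,O^\T V)$ then satisfies \eqref{eq:kkt} for the diagonal matrix $O^\T XO$. We may therefore assume that $X=\operatorname{diag}(x)$ with $x>0$.

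If $U_{ai}>0$, then $G_{ai}=0$ gives $(x_a+\lambda)V_{ai}\ge\lambda U_{ai}>0$. By symmetry, $U$ and $V$ have the same support. On it define, entrywise, $U(t)=U^{1-t}V^t$ and $V(t)=U^tV^{1-t}$. We have
\[
f_\lambda=\tfrac12\|X\|_F^2-\sum_{a,i}(x_a+\lambda)U_{ai}V_{ai}+\tfrac12\|UV^\T\|_F^2+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big).
\]
Along the path, the first two terms are constant, and the others are nonnegative combinations of exponentials in $t$. If $U\ne V$, the last term makes $\phi(t)=f_\lambda(U(t),V(t))$ strictly convex. But $\phi(0)=\phi(1)$ by symmetry and $\phi'(0)=0$ by \eqref{eq:kkt}, a contradiction.
\end{proof}

\subsection{Failure of the unrestricted conjecture}\label{sec:counter}

Let $x,y\in\R^6$ be the indicator vectors of $\{1,2,3\}$ and $\{4,5,6\}$, and set
\[
\overline X=3I+xy^\T+yx^\T=\sum_{a\le3<b}(e_a+e_b)(e_a+e_b)^\T,\qquad \overline U=[\,y,\ x,\ \sqrt3I\,]\in\R^{6\times8}.
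\]

\begin{prop}\label{prop:counter}
There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, both algorithms converge to a pair with $U\ne V$ in each of the following cases.
\begin{enumerate}
\item[(i)] $r=8$, and $(X,U_0)$ lies in a fixed neighborhood of $(\overline X,\overline U)$. This includes an open set of positive definite, entrywise positive $X$ and positive $U_0$.
\item[(ii)] $r=9$, $X=\overline X$ and $U_0=[\overline U,0]$. Here $h^\star=0$.
\end{enumerate}
\end{prop}

\begin{proof}
If $UU^\T=\overline X$ with $U\ge0$, each column has at most one nonzero entry in each half. So nine columns are needed. For $r=8$, the value $h^\star$ is therefore bounded away from zero for $X$ near $\overline X$.

At $(X,U_0,\lambda)=(\overline X,\overline U,0)$, the pair $([x,y,\sqrt3I],\overline U)$ has value zero. It is feasible in the first block update of SymANLS. It is also the result of the first sweep of SymHALS. Indeed, $X_1=xy^\T+yx^\T-xx^\T$ gives $(u_1,v_1)=(x,y)$, then $X_2=yx^\T$ gives $(u_2,v_2)=(y,x)$, and the other columns do not move. No denominator in \eqref{eq:hals} vanishes. By continuity, both algorithms have $f_\lambda(W_1)<h^\star$ for all nearby data, which excludes a limit with $U=V$. In case (ii) the last columns remain zero, and the others evolve as in (i).
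\end{proof}

\section{Proofs for Sections \ref{sec:alg} and \ref{sec:data}}

\subsection{Definitions and basic ingredients}

For a polynomial $g$ and a nonnegative $W$, let $s_g(W)$ be the distance from $-\nabla g(W)$ to the normal cone of the nonnegative orthant at $W$. We use the nonsmooth \L{}ojasiewicz inequality \cite[Theorem 3.1]{bdl}: if $\overline W$ is critical, there are $c>0$ and $\theta\in[\frac12,1)$ such that $s_g(W)\ge c|g(W)-g(\overline W)|^\theta$ for all nonnegative $W$ near $\overline W$.

The rest of this subsection prepares the proof of Theorem~\ref{thm:random}. Here and in Section~\ref{sec:prfrandom}, $r\geq 2$, and $c,C$ denote positive constants depending only on $r$. We compare a balanced pair $(U,V)$ with a \emph{reference} $F\ge0$ whose $r$ singular values lie in $[\frac12,2r]$. Put
\[
Y=UV^\T-FF^\T,\quad K=(U-F)(V-F)^\T,\quad \rho=\|Y\|_F,\quad d=\|(U-F,V-F)\|_F ,
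\]
so that $\|K\|_F\le d^2/2$. Let $\Pi$ project onto $\operatorname{range}(F)$, and write $\Pi_\perp=I-\Pi$, $U_\perp=\Pi_\perp U$ and $V_\perp=\Pi_\perp V$.

Let $N_F=X-FF^\T$. If $(U,V)$ is critical, we pair $(G,H)$ with $(U-F,V-F)$ and use $(U-F)V^\T+U(V-F)^\T=Y+K$. This gives
\begin{equation}\label{eq:test}
\ip{Y-N_F}{Y+K}+\lambda\|U-V\|_F^2+\ip{G+H}{F}=0 .
\end{equation}
The last two terms are nonnegative for every $\lambda>0$.

Set $\eta=1/(4r)$. For $i\ne j$ and $t\ge0$, let $\mathcal A_{ij}(t)$ be the set of rows $a$ such that $F_{ai}\le tF_{aj}$ and $F_{ak}\le\eta F_{aj}$ for all $k\ne j$. Define the nondecreasing function
\[
m_F(t)=\min_{i\ne j}\sum_{a\in\mathcal A_{ij}(t)}F_{aj}^2 .
\]

\begin{lem}\label{lem:error}
There is $c_0>0$, depending only on $r$, such that every balanced pair with $d\le c_0$ satisfies
\[
\|U_\perp\|_F+\|V_\perp\|_F\le C\rho,\qquad \rho\ge c_0\,d\sqrt{m_F(c_0d)} .
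\]
Moreover, for $M\in\{Y,K\}$,
\begin{equation}\label{eq:noise}
|\ip{N_F}{M}|\le C\|N_FF\|_F\|M\|_F+C\|N_F\|_2\,\rho^2 .
\end{equation}
\end{lem}

\begin{proof}
For small $d$, the singular values of $U$ and $V$ are at least $\frac14$. The first bound follows from $\Pi_\perp Y=U_\perp V^\T$ and $Y\Pi_\perp=UV_\perp^\T$. For \eqref{eq:noise}, note that $\|N_F-\Pi_\perp N_F\Pi_\perp\|_F\le C\|N_FF\|_F$. Also $\Pi_\perp M\Pi_\perp=U_\perp V_\perp^\T$ has nuclear norm at most $C\rho^2$.

For the lower bound on $\rho$, let $\xi$ be a small constant and assume $0<d\le\xi$. Since $m_F\le4r^2$, we may also assume $\rho\le\xi d$. Write $U=F(I+P)+U_\perp$ and $V=F(I+Q)+V_\perp$. Then
\[
\|P\|_F+\|Q\|_F\le Cd,\qquad d\le C(\|P\|_F+\|Q\|_F+\rho).
\]
From $\Pi Y\Pi=F(P+Q^\T+PQ^\T)F^\T$ we get
\begin{equation}\label{eq:PQ}
\|P+Q^\T\|_F\le C\xi d .
\end{equation}
Balance gives $|(F^\T F(P-Q))_{ii}|\le d^2$. Let $t$ be the largest modulus of an off-diagonal entry of $P$ or $Q$. Then $|P_{ii}-Q_{ii}|\le C(t+\xi d)$. Together with \eqref{eq:PQ}, this bounds every entry of $P$ and $Q$ by $C(t+\xi d)$. Hence $d\le C(t+\xi d)$. For small $\xi$ we conclude that $t\ge cd$ and $\|P+Q^\T\|_F\le t/4$.

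So one of $P,Q$ has an off-diagonal entry at most $-3t/4$. By symmetry, say it is $P_{ji}$. For $a\in\mathcal A_{ij}(t/8)$,
\[
(F(I+P))_{ai}=F_{ai}(1+P_{ii})+F_{aj}P_{ji}+\sum_{k\ne i,j}F_{ak}P_{ki}
\le\Big(\frac t4-\frac{3t}4+\frac t4\Big)F_{aj}.
\]
Since $U_{ai}\ge0$, this forces $(U_\perp)_{ai}\ge tF_{aj}/4$. Thus $C\rho\ge\|U_\perp\|_F\ge\frac t4\sqrt{m_F(t/8)}$, which proves the bound for small $c_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:prfalg}

In this subsection constants depend on $X$ and $r$, but not on $\lambda$ or $\varepsilon$. Take $p,q$ from \eqref{eq:pq} and $\gamma\le1$ from Theorem~\ref{thm:gap}. Put $\tau=\lambda-\lambda^\star$ and $e_k=p(W_k)+\tau q(W_k)$. The sequence $e_k$ is nonincreasing, and $0\le e_k\le\varepsilon$. We take $\varepsilon\le\gamma$.

If $e_k\le\tau\gamma$ for some $k$, then the limit has $q\le\gamma$, and Theorem~\ref{thm:gap} finishes the proof. So suppose that
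\begin{equation}\label{eq:contra}
e_k>\tau\gamma\quad\text{for all }k.
\end{equation}
In particular $\tau\le1$. We derive a contradiction for small $\varepsilon$.

\emph{A fixed neighborhood.} The set $\mathcal Z=\{(U,U):U\ge0,\ h(U)=h^\star\}$ is compact, and $p=q=0$ on it. Let $\mathcal K$ be the set of nonnegative pairs within distance $\varrho$ of $\mathcal Z$. For small $\varrho$, the following hold on $\mathcal K$.
\begin{enumerate}
\item[(a)] $q\le\gamma/2$.
\item[(b)] $s_p\ge cp^\theta$ for one $\theta\in[\frac12,1)$. This follows from the \L{}ojasiewicz inequality and a finite cover of $\mathcal Z$.
\item[(c)] Every block subproblem set up at a point of $\mathcal K$ is $\mu$-strongly convex, with $\mu>0$ independent of $\lambda$. Indeed, the modulus is $\lambda+\|v_i\|^2$ for the block $u_i$ and $\lambda+\emin(V^\T V)$ for the block $U$, and similarly for $v_i$ and $V$.
\end{enumerate}
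If $W_k\in\mathcal K$, then (a) and \eqref{eq:contra} give $p(W_k)\ge e_k/2$ and $\tau\le e_k/\gamma$. Since $\theta<1$, for small $\varepsilon$ we obtain
\begin{equation}\label{eq:uniform}
s_{f_\lambda}(W_k)\ge s_p(W_k)-\tau\|\nabla q(W_k)\|_F\ge c(e_k/2)^\theta-Ce_k\ge c'e_k^\theta .
\end{equation}

\emph{One sweep.} Suppose $\dist(W_k,\mathcal Z)\le\varrho/2$, and put $\ell_k=\|W_{k+1}-W_k\|_F$. By (c), a block update from a point of $\mathcal K$ moves by at most $\sqrt{2\varepsilon/\mu}$. For small $\varepsilon$ the whole sweep therefore stays in $\mathcal K$, and
\begin{equation}\label{eq:sweep}
e_k-e_{k+1}\ge\tfrac\mu2\ell_k^2,\qquad s_{f_\lambda}(W_{k+1})\le C\ell_k .
\end{equation}
For the second bound, compare each block gradient at $W_{k+1}$ with its value just after that block was minimized. The Lipschitz constant of $\nabla f_\lambda$ on $\mathcal K$ is uniform for $\tau\le1$.

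If $e_{k+1}\ge e_k/2$, then \eqref{eq:uniform} and \eqref{eq:sweep} give $\ell_k\ge ce_k^\theta$. Hence $\ell_k\le C\ell_k^2e_k^{-\theta}\le C(e_k-e_{k+1})e_k^{-\theta}$. If instead $e_{k+1}<e_k/2$, then $\ell_k\le Ce_k^{1/2}\le Ce_k^{1-\theta}$. Using concavity of $t^{1-\theta}$ in the first case, both cases yield
\begin{equation}\label{eq:length}
\ell_k\le C\big(e_k^{1-\theta}-e_{k+1}^{1-\theta}\big).
\end{equation}

\emph{Conclusion.} For small $\varepsilon$, coercivity of $h$ gives $\dist(W_0,\mathcal Z)\le\varrho/4$, and also $C\varepsilon^{1-\theta}\le\varrho/4$. Summing \eqref{eq:length} shows by induction that all iterates stay within $\varrho/2$ of $\mathcal Z$, and that $\sum_k\ell_k<\infty$. But \eqref{eq:contra}--\eqref{eq:sweep} give $\ell_k\ge c(\tau\gamma)^\theta$ for all $k$. This is the required contradiction. \qed

\subsection{Proofs of Theorem~\ref{thm:random} and Corollary~\ref{cor:random}}\label{sec:prfrandom}

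Divide $X$ and $\lambda$ by $n$, and $A,U,V$ by $\sqrt n$. This divides both objectives by $n^2$. Now
\[
X=AA^\T+E,\qquad E=\delta\,\Xi/\sqrt n,\qquad\delta=\sigma/\sqrt n .
\]
With $t_n=n^{-5/6}$, either $\delta=0$ or $t_n\le\delta\le c_2$. We decrease $c_2$ finitely many times below, and no other constant depends on it. We write w.h.p.\ for ``with probability tending to one''. None of our events involves $\lambda$.

Let $\mathbf a$ denote a row of $\sqrt nA$, and let $\Sigma_0=\mathbb E\,\mathbf a\mathbf a^\T=(1-\frac2\pi)I+\frac2\pi\mathbf 1\mathbf 1^\T$. By Chebyshev's inequality, $\Sigma=A^\T A$ is within $n^{-1/2}\log n$ of $\Sigma_0$ w.h.p. Every nonnegative matrix sufficiently close to $A$ is then a reference.

\begin{lem}[Localization]\label{lem:local}
For every $d_1>0$ there is $\kappa>0$ such that, w.h.p., every balanced pair with $\|UV^\T-AA^\T\|_F\le\kappa$ lies within $d_1$ of $(A,A)$ after a common permutation of its columns.
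\end{lem}

\begin{proof}
Let $\varphi(z)=(\mathbb E(\mathbf a^\T z)_-^2)^{1/2}$. It vanishes only for $z\ge0$. By the law of large numbers and a finite net, $\|(Az)_-\|$ converges to $\varphi(z)$ in probability, uniformly on the unit ball. It suffices to prove the claim for all deterministic $A$, of any height, for which this uniform error and $\|\Sigma-\Sigma_0\|_F$ are at most $\kappa$.

Take a sequence of counterexamples with $\kappa\to0$. Nonnegativity and balance give $\|u_i\|^2=\|v_i\|^2\le\|UV^\T\|_F$, so $U$ and $V$ are bounded. The $r$th singular value of $UV^\T$ is bounded away from zero, hence so are those of $U$ and $V$. Write $U=AP+U'$ and $V=AQ+V'$ with $A^\T U'=A^\T V'=0$. Projecting $UV^\T-AA^\T$ shows that $\|U'\|_F,\|V'\|_F\to0$ and $PQ^\T\to I$.

Along a subsequence, $P$ and $Q$ converge. Since $\|(AP)_-\|_F\le\|U'\|_F$, the limit of $P$ is nonnegative, and likewise that of $Q$. A nonnegative matrix with a nonnegative inverse is a scaled permutation matrix. Balance makes all scales equal to one. So $P$ and $Q$ tend to the same permutation matrix, a contradiction.
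\end{proof}

For $i\ne j$, say that $b\in\R^r$ has \emph{type $(i,j)$} if $b_j\in[1,2]$ and $b_k\in[\eta/4,\eta/2]$ for all $k\ne i,j$. Put $\omega=\delta^2+\delta n^{-1/2}\log n$, and note that $\omega\le2\delta^{3/2}$ for large $n$.

\begin{lem}[The perturbed factor]\label{lem:B}
There is a random $B\in\R^{n\times r}$, equal to $A$ when $\delta=0$, such that the following hold w.h.p., where $N=X-BB^\T$.
\begin{enumerate}
\item[(i)] $\|E\|_2+\|N\|_2+\|B-A\|_F\le C\delta$, $\ \|NB\|_F\le C\omega$, and $\|B_-\|_F\le C\delta^{3/2}$.
\item[(ii)] $m_{B_+}(t)\ge ct$ for all $t\in[t_n,1]$.
\item[(iii)] Fix $L\ge1$ and suppose $0<\delta\le1/L$. For all $i\ne j$, at least $c_Ln\delta$ rows $b$ of $\sqrt nB$ have type $(i,j)$ and satisfy $-3L\delta\le b_i\le-2L\delta$. Here $c_L>0$ depends only on $r$ and $L$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $O=A\Sigma^{-1/2}$ and $Z=(I-OO^\T)\Xi O+OZ'$, where $Z'$ is an independent $r\times r$ standard Gaussian matrix. By orthogonal invariance of $\Xi$, the matrix $Z$ is standard Gaussian and independent of $A$. Set
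\[
B=A+D,\qquad D=\delta n^{-1/2}Z\Sigma_0^{-1/2}.
\]
The rows of $\sqrt nB$ are independent copies of $b=\mathbf a+\delta\zeta$, where $\zeta\sim N(0,\Sigma_0^{-1})$ is independent of $\mathbf a$.

(i) W.h.p., $\|\Xi\|_2\le3\sqrt n$, $\|Z\|_F\le C\sqrt n$, and the $r\times r$ Gaussian matrices $O^\T\Xi O$ and $Z'$ have norm at most $\log n$. Hence
\[
\|D\|_F\le C\delta,\qquad\|EA-D\Sigma\|_F\le C\omega,\qquad\|D^\T A\|_F\le C\omega .
\]
Now $N=E-DA^\T-AD^\T-DD^\T$, so $\|N\|_2\le C\delta$. Also $NB=(EA-D\Sigma)-BD^\T A+ND$ has norm at most $C\omega$. The density of $\mathbf a_i$ is bounded, so $\mathbb E(b_i)_-^2\le C\delta^3$ and $\mathbb E(b_i)_-^4\le C\delta^5$. Thus $\|B_-\|_F^2$ has mean at most $C\delta^3$ and variance at most $C\delta^5/n$. For $\delta>0$ this variance is $o(\delta^6)$, and Chebyshev's inequality applies.

(ii) Assume $\delta\le\eta/16$. A row has type $(i,j)$ whenever $\mathbf a_j\in[\frac54,\frac74]$, $\mathbf a_k\in[\frac{5\eta}{16},\frac{7\eta}{16}]$ for $k\ne i,j$, and $|\zeta_k|\le1$ for $k\ne i$. Add the conditions $\mathbf a_i\le\eta t$ and $\zeta_i\le0$. The resulting event has probability at least $ct$. On it, the row belongs to $\mathcal A_{ij}(t)$ for $B_+$ and contributes at least $1/n$ to the sum. Apply Chernoff's bound, a union bound over $i,j$ and $t=t_n,2t_n,4t_n,\dots$, and monotonicity in $t$.

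(iii) Add instead the conditions $\mathbf a_i\le L\delta/2$ and $\zeta_i\in[-3L,-5L/2]$. The event has probability at least $2c_L\delta$. Chernoff's bound applies because $n\delta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\emph{Step 1: critical points of low value are very close to $(B_+,B_+)$.}
Use the reference $F=B_+$. By Lemma~\ref{lem:B}(i),
\begin{equation}\label{eq:NF}
\|N_F\|_2\le C\delta,\qquad\|N_FF\|_F\le C\delta^{3/2}.
\end{equation}
For a critical point with $d\le c_0$, the relations \eqref{eq:test} and \eqref{eq:noise} give
\[
\rho^2\le\tfrac12\rho d^2+C\delta^{3/2}(\rho+d^2)+C\delta\rho^2,
\]
and therefore $\rho\le C(d^2+\delta^{3/2})$. If $c_0d\ge t_n$, then Lemmas~\ref{lem:error} and \ref{lem:B}(ii) also give $\rho\ge cd^{3/2}$. So there is $d_1>0$, depending only on $r$, such that every critical point with $d\le2d_1$ satisfies
\begin{equation}\label{eq:close}
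d\le C\max\{t_n,\delta\},\qquad\rho\le C(d^2+\delta^{3/2}).
\end{equation}

Take $\kappa$ from Lemma~\ref{lem:local} for this $d_1$, and set $c_1=\kappa^2/8$. Suppose that $M$ has rank at most $r$ and $\frac12\|X-M\|_F^2\le h(A)+\beta$ for some $\beta\ge0$. The matrix $M-AA^\T$ has rank at most $2r$, so $|\ip E{M-AA^\T}|\le C\delta\|M-AA^\T\|_F$. Expanding the square gives
\begin{equation}\label{eq:level}
\|M-AA^\T\|_F\le C\delta+\sqrt{2\beta}.
\end{equation}
Apply this with $M=UV^\T$ and $\beta=c_1$. For small $c_2$, every critical point in the theorem then meets the hypothesis of Lemma~\ref{lem:local}. After a permutation of its columns, it has $d\le2d_1$ and satisfies \eqref{eq:close}.

\emph{Step 2: the case $\delta=0$.}
Here $F=A$, $R=Y$ and $d\le Cn^{-5/6}$. By a union bound, every entry of the normalized $A$ is at least $n^{-8/5}$ w.h.p. Since $G,H\ge0$, equation \eqref{eq:test} gives
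\[
n^{-8/5}\big(\|G\|_F+\|H\|_F\big)\le\ip{G+H}{A}\le\tfrac12\rho d^2 .
\]
Thus $\|G\|_F+\|H\|_F\le Cn^{-1/15}\rho$. On the other hand,
\[
\rho\le\|R\Pi\|_F+\|\Pi R\|_F+\|U_\perp V_\perp^\T\|_F\le C\big(\|RV\|_F+\|R^\T U\|_F+\rho d+\rho^2\big).
\]
Substitute $RV=G-\lambda(U-V)$ and $R^\T U=H+\lambda(U-V)$, and absorb the terms that are $o(\rho)$. This gives
\[
\rho\le C\lambda\|U-V\|_F\le C\lambda d<2\lambda
\]
for large $n$, uniformly in $\lambda$. Theorem~\ref{thm:point} yields $U=V$. The last display then yields $\rho=0$, so $h(U)=0$.

\emph{Step 3: for $\delta>0$, a global minimizer has many zeros.}
From now on let $F$ be a global minimizer of $h$. The pair $(F,F)$ is critical for every $\lambda$, so Step 1 applies to it. After permuting columns,
\[
\|F-B\|_F\le C\delta,\qquad\|FF^\T-BB^\T\|_F\le C\delta^{3/2}.
\]
Consequently $\|NF\|_F\le C\omega$, and \eqref{eq:NF} holds for this $F$ too. We claim that
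\begin{equation}\label{eq:zeros}
m_F(0)\ge c\delta .
\end{equation}
Put $\Gamma=F^\T F$ and
\[
T=XF\Gamma^{-1}=B+B(B-F)^\T F\Gamma^{-1}+NF\Gamma^{-1}.
\]
Let $x,y,b$ be corresponding rows of $\sqrt nF$, $\sqrt nT$ and $\sqrt nB$. Criticality of $F$ says that $x$ minimizes $(x-y)^\T\Gamma(x-y)$ over $x\ge0$. In particular, $\|x-y\|\le C\|y_-\|$, and $x=y$ if $x$ is strictly positive.

At most $Cn\omega^2/\delta^2\le C(n\delta^2+\log^2n)$ rows of $\sqrt nNF\Gamma^{-1}$ have norm above $\delta$. Discard them. Every remaining row with $\|b\|\le6$ satisfies $\|y-b\|\le L\delta$, for a deterministic constant $L\ge1$ depending only on $r$. Apply Lemma~\ref{lem:B}(iii) with this $L$. For small $c_2$ and large $n$, at least $c_Ln\delta/2$ of its rows of type $(i,j)$ remain, and all have $\|b\|\le6$.

Each such row has $y_i<0$ and $\|y_-\|\le4L\delta$, hence $\|x-b\|\le C\delta$. For small $c_2$ it follows that $x_j\ge\frac12$ and $0<x_k\le\eta x_j$ for $k\ne i,j$. If $x_i$ were also positive, then $x=y$, which is impossible. So $x_i=0$, and the row lies in $\mathcal A_{ij}(0)$. This proves \eqref{eq:zeros}.

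\emph{Step 4: conclusion for $\delta>0$.}
Let $(U,V)$ be any critical point in the theorem, permuted as in Step 1, and use the minimizer $F$ as the reference. Then $d\le C\delta$. Lemma~\ref{lem:error} and \eqref{eq:zeros} give $d\le C\rho/\sqrt\delta$.

Criticality of $F$ means $N_FF\le0$ and $\ip{N_FF}{F}=0$. Since $Y-K=(U-F)F^\T+F(V-F)^\T$, we get $\ip{N_F}{Y-K}=\ip{N_FF}{U+V}\le0$. Combining this with \eqref{eq:test}, \eqref{eq:noise} and \eqref{eq:NF},
\[
\rho^2\le-\ip YK+2\ip{N_F}{K}\le\tfrac12\rho d^2+C\delta^{3/2}d^2+C\delta\rho^2\le C\sqrt\delta\,\rho^2 .
\]
For small $c_2$ this forces $\rho=0$, and hence $d=0$. So $U=V=F$.

In both cases the conclusion applies to a global minimizer of $f_\lambda$ for each $\lambda>0$. Therefore $\lambda^\star=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
The limit is a critical point of value at most $h(U_0)$, so the first assertion is Theorem~\ref{thm:random}. For the second, keep the normalization above. The matrix $\widehat A$ minimizes $h$ without sign constraints, so \eqref{eq:level} with $\beta=0$ gives $\|\widehat A\widehat A^\T-AA^\T\|_F\le C\delta$. By \cite[Lemma 5.4]{tu},
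\[
\min_{Q\in O(r)}\|\widehat AQ-A\|_F^2\le\frac{\|\widehat A\widehat A^\T-AA^\T\|_F^2}{2(\sqrt2-1)\emin(A^\T A)} .
\]
If the net has mesh $\nu$, the selected $Q$ therefore has $\|(\widehat AQ)_-\|_F\le C(\delta+\nu)$. The gradient of $h$ vanishes at $\widehat AQ$, and its Hessian has norm at most $C$ on the segment to $U_0$. Hence
\[
h(U_0)-h^\star\le h(U_0)-h(\widehat AQ)\le C(\delta+\nu)^2\le c_1
\]
once $c_2$ and $\nu$ are small enough.
\end{proof}

\begin{thebibliography}{99}
\bibitem{kuang} D.~Kuang, S.~Yun, and H.~Park, ``SymNMF: nonnegative low-rank approximation of a similarity matrix for graph clustering,'' \emph{J. Global Optim.}, vol.~62, pp.~545--574, 2015.
\bibitem{zhu} Z.~Zhu, X.~Li, K.~Liu, and Q.~Li, ``Dropping symmetry for fast symmetric nonnegative matrix factorization,'' in \emph{NeurIPS}, 2018. Numbering follows arXiv:1811.05642.
\bibitem{hu} E.~Hu, ``Spectral thresholds and observation masks for factor agreement in low-rank PSD learning,'' arXiv:1811.01198, revised version.
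\bibitem{li} X.~Li, Z.~Zhu, Q.~Li, and K.~Liu, ``A provable splitting approach for symmetric nonnegative matrix factorization,'' \emph{IEEE Trans. Knowl. Data Eng.}, 2023. arXiv:2301.10499.
\bibitem{yang} L.~Yang, H.~Wan, M.~Zhang, and L.~Liang, ``Fast and effective computation of generalized symmetric matrix factorization,'' arXiv:2603.19147, 2026.
\bibitem{liu} A.~Liu, R.~Gu, and R.-J.~Zhang, ``Masked symmetric nonnegative matrix factorization for community detection in incomplete networks,'' arXiv:2606.11981, 2026.
\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F.~Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol.~137, pp.~91--129, 2013.
\bibitem{donoho} D.~Donoho and V.~Stodden, ``When does non-negative matrix factorization give a correct decomposition into parts?'' in \emph{NIPS}, 2003.
\bibitem{huang} K.~Huang, N.~D.~Sidiropoulos, and A.~Swami, ``Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition,'' \emph{IEEE Trans. Signal Process.}, vol.~62, pp.~211--224, 2014.
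\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bdl} J.~Bolte, A.~Daniilidis, and A.~Lewis, ``The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems,'' \emph{SIAM J. Optim.}, vol.~17, pp.~1205--1223, 2007.
\bibitem{tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht, ``Low-rank solutions of linear matrix equations via Procrustes flow,'' in \emph{ICML}, 2016.
\end{thebibliography}

\end{document}
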